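# A hybrid differential game in which each player observes only the opponent's thermostat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite horizon zero-sum game of Bagagiolo, Maggistro and Zoppello, in which each player drives a delayed thermostatic relay, when a player sees nothing of the opponent but the relay. We keep the hypotheses of the fully observed game: decoupled dynamics, a running cost decoupled in the controls, and controllability on the thresholds. We prove that a value in mixed strategies exists for all initial data, is continuous, and is the unique bounded solution of a dynamic programming equation on finitely supported beliefs. We then drop controllability and allow arbitrary noise-free observations of the opponent's state. As the initial state of one player moves along any of his trajectories, the value still exists at all but countably many instants. An example shows that exceptional states occur.

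## 1 Introduction

Bagagiolo-Maggistro-Zoppello [2] introduced a zero-sum game with dynamics

$$
\begin{cases}X'=f(X,W,\alpha),\\ W=h_\rho[X_1;w],\quad X(0)=x,\end{cases}
\qquad
\begin{cases}Y'=g(Y,Z,\beta),\\ Z=h_\eta[Y_1;z],\quad Y(0)=y.\end{cases}
\tag{1}
$$

Here $X\in\mathbb R^n$, $Y\in\mathbb R^m$, and $W,Z\in\{-1,1\}$ are the outputs of two delayed thermostats. Player $X$ minimizes, and player $Y$ maximizes,

$$
J=\int_0^{+\infty}e^{-\lambda t}\ell(X,Y,W,Z,\alpha,\beta)\,dt .
\tag{2}
$$

In [2] each player knows the opponent's control. A thermostat, however, is also a sensor: from outside one notices a heater switching on, without knowing the temperature. We ask whether the game has a value when $X$ observes only $Z$ and $Y$ observes only $W$. Our main goal is to show that, under the hypotheses of [2], it has one in mixed strategies, and to characterize it.

The first step is a retiming of the switches (Proposition 4). The continuity proof in [2] compares trajectories whose switching times are close. This is not enough here, because an exact switching time may betray hidden coordinates, and a strategy may depend on it discontinuously. We replace any trajectory, in a non-anticipating way and at small cost, by one whose switching times are an exact function of the original relay sampled on a grid.

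The second step is to compare the game with one having finitely many signals. This gives existence and continuity of the value. If controllability is uniform, it also gives Hölder continuity and a rate of approximation (Theorem 6).

The third step is a dynamic programming principle (DPP) at the first switch, whose state is a pair of beliefs. The value is its only bounded solution (Theorem 7).

The last step is to remove controllability and to let each player observe an arbitrary function of the opponent's state (Theorem 9). With one initial state fixed and the other moving along a trajectory, the value exists at all but countably many instants. It exists at every state where one player can stand still. It exists everywhere if just one player is controllable on his thresholds and is observed through his relay. Without such conditions it can fail to exist (Remark 10).

*Motivations and literature.*

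Differential games with private information on the initial data are treated in Cardaliaguet [4] and Cardaliaguet-Jimenez-Quincampoix [5], and with a signal revealing the state in Wu [13]. In these works the controls are observed. For deterministic games with hidden controls, the closest results we know are Wilson [12], where neither player observes anything, and Cardaliaguet-Souquière [6], where one player is blind and the other is informed. They do not require decoupled dynamics, but a blind player has nothing to react to. Here both players act in secret, both receive exact signals, and each controls what his own signal reveals. We know of no earlier existence theorem for this situation.

Several tools are borrowed. Inserting inward-pointing controls is the method of Soner [10], made non-anticipating in [3]. Contraction after three switches is the uniqueness argument of [2]. Proposition 3(ii) is a form of Wald's theorem on precompact games [11]. Section 7 uses the splitting of beliefs of Aumann-Maschler [1], and the idea of shifting one player's clock, which appears for discrete games with information lag in Scarf-Shapley [9].

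*Plan of the paper.*

Section 2 defines the game and Section 3 collects two preliminary facts. Sections 4 to 7 carry out the four steps. Section 8 concludes.

## 2 The game with observed thermostats

Let $\rho_{-1}<\rho_1$ be the thresholds of $X$. We define the *depth* and the state space by

$$
D_w(x)=w(x_1-\rho_{-w}),\qquad E_X=\{(x,w):D_w(x)\ge0\}.
$$

As in [2], the trajectory from $(x,w)\in E_X$ is constructed as follows. Solve $X'=f(X,w,\alpha)$ and let $\tau=\inf\{t:D_w(X(t))<0\}$. Keep this solution on $[0,\tau]$, with $W=w$ there, and restart from $(X(\tau),-w)$. Thus $W$ is left-continuous, and a switch resets the depth to $\rho_1-\rho_{-1}$. The same conventions apply to $Y$, with thresholds $\eta_{-1}<\eta_1$ and state space $E_Y$.

*Main Assumptions* (in force throughout)

- The controls $\alpha,\beta$ are measurable, with values in compact sets $A,B$, and are identified up to null sets.
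- The running cost is $\ell=\ell_1(x,y,w,z,a)+\ell_2(x,y,w,z,b)\ge0$, and $\lambda>0$.
- The functions $f,g,\ell_1,\ell_2$ are continuous, bounded by $M$, and $L$-Lipschitz in the space variables.

Two switches of the same relay are then separated by at least

$$
\Delta=\min\{\rho_1-\rho_{-1},\ \eta_1-\eta_{-1}\}/M .
$$

The controllability hypothesis of [2] for player $X$ is

$$
D_w(x)=0\ \Longrightarrow\ \exists\,a^\pm\in A:\quad \pm wf_1(x,w,a^\pm)>0.
\tag{$C_X$}
$$

We denote by $(C_Y)$ its analogue for $Y$. These conditions are *uniform* if the last $0$ can be replaced by a positive constant.

A *run* of a player is an initial state together with a control and the resulting trajectory. For runs $u$ of $X$ and $v$ of $Y$, we write $J(u,v)$ for (2) and $J_T(u,v)$ for the integral over $[0,T]$. Then

$$
0\le J-J_T\le \omega_T:=2Me^{-\lambda T}/\lambda .
$$

Let $\varphi$ and $\psi$ be maps from $E_X$ and $E_Y$ into arbitrary sets. The *outputs* of $u$ and $v$ are $o_u=\varphi(X,W)$ and $o_v=\psi(Y,Z)$. We speak of *relay observation* when $\varphi(x,w)=w$ and $\psi(y,z)=z$.

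A *belief* on $X$ is a finitely supported probability $\mu$ on $E_X$ on whose support $\varphi$ is constant. Beliefs $\nu$ on $Y$ are defined likewise, and states are identified with Dirac masses. Two beliefs are *$d$-close* if they admit a coupling under which the relay states agree and the positions are within distance $d$.

A *pure strategy* $\gamma$ of $X$ assigns a run $\gamma[o]$ to each output function $o$ of $Y$, all these runs having the same initial state. It has *delay* $\delta\ge0$ if $\gamma[o]$ on $[0,t]$ depends only on $o$ on $[0,t-\delta]$, for every $t$. For $\delta=0$ it is *non-anticipating*. It suffices to define a strategy on the outputs that can occur. One extends it by using a constant control once the observation matches none of them.

A *mixed strategy* is a finitely supported probability on pure strategies. We denote by $\Gamma(\mu)$ the mixtures of non-anticipating strategies whose initial state has law $\mu$, and by $\Gamma_d(\mu)$ those with positive delay. The sets for $Y$ are $\Xi(\nu)$ and $\Xi_d(\nu)$. The players draw their pure strategies privately and independently.

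If $\gamma$ or $\xi$ has delay $\delta>0$, the equations $u=\gamma[o_v]$, $v=\xi[o_u]$ have a unique solution on each interval $[0,T]$, by induction over intervals of length $\delta$. We call it the *outcome*. This defines the expected cost $J(P,Q)$ of mixed strategies, and

$$
V^+(\mu,\nu)=\inf_{P\in\Gamma_d(\mu)}\sup_{Q\in\Xi(\nu)}J(P,Q),\qquad
V^-(\mu,\nu)=\sup_{Q\in\Xi_d(\nu)}\inf_{P\in\Gamma(\mu)}J(P,Q).
$$

We have $0\le V^-\le V^+\le 2M/\lambda$. The game *has a value* if $V^-=V^+$. This number is then also the value when both players must use positive delays.

**Remark 1.** Relay observation changes the value and makes mixing necessary. Take $n=m=1$, $f=a$, $g=b$, $A=B=[-1,1]$, thresholds $\pm1$, $\ell=\min\{|x-y|,2\}$ and $x=y=0$. The value in [2] is $0$, because $X$ can copy $Y$. A pure delayed strategy of $Y$ also secures only $0$, since $X$ can compute its response step by step and copy it. If instead $Y$ chooses $\beta\equiv1$ or $\beta\equiv-1$ with equal probabilities, $Z$ is constant on $[0,1]$. Hence $V^-\ge\int_0^1te^{-\lambda t}dt>0$.

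## 3 On cost estimates and minimax

From now on, $C$ denotes the constant of the following proposition.

**Proposition 2.** *There is $C=C(M,L,\lambda,\Delta)$ with the following property. Let $T\in\,]0,+\infty]$, $0<d\le1$, and let $\sigma(t)-t$ be a nondecreasing step function with finitely many values, all in $[0,d]$. Suppose that two runs $u,\tilde u$ of $X$ satisfy, for a.e. $t<T$,*

$$
\tilde\alpha(\sigma(t))=\alpha(t),\qquad \tilde W(\sigma(t))=W(t),\qquad |\tilde X(\sigma(t))-X(t)|\le Md .
$$

*Then $|J_T(u,v)-J_T(\tilde u,v)|\le Cd$ for every run $v$ of $Y$. The same holds with the players exchanged.*

*Proof.* Let $\mathcal N$ be the set of $t$ such that $[t,t+d]$ contains a switch of $\tilde W$ or of $Z$. Since switches of one relay are $\Delta$-separated,

$$
\int_{\mathcal N}e^{-\lambda t}dt\le \frac{2e^\lambda d}{1-e^{-\lambda\Delta}} .
$$

For a.e. $t<T$ outside $\mathcal N$ we have $\tilde W(t)=W(t)$ and $Z(\sigma(t))=Z(t)$.

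We compare the two integrals of $\ell_2$ at equal times. They contain the same control $\beta(t)$, and $|\tilde X(t)-X(t)|\le2Md$. Hence they differ by $O(d)$.

In the integral of $\ell_1$ along $\tilde u$ we substitute $s=\sigma(t)$. This map preserves measure, and the image of $[0,T[$ differs from $[0,T[$ by a set of measure at most $2d$. The controls now agree, the positions of each player differ by at most $Md$, and the discount factors differ by at most $\lambda de^{-\lambda t}$. So these integrals also differ by $O(d)$, uniformly in $T$. ∎

We call $F:S\times S'\to\mathbb R$ *almost finite* if, for every $\varepsilon>0$, there are finite partitions of $S$ and $S'$ such that $F$ oscillates by at most $\varepsilon$ on each product of cells. Sums and uniform limits of almost finite functions are almost finite.

**Proposition 3.** *(i) $J_T$ is almost finite on the runs starting in given finite sets, for every $T<+\infty$.*

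*(ii) If $F$ is almost finite, so is its bilinear extension to finitely supported probabilities. Moreover, $\inf_\Pi\sup_{\Pi'}F=\sup_{\Pi'}\inf_\Pi F$ for all nonempty convex sets $\Pi,\Pi'$ of such probabilities.*

*Proof.* (i) The pairs $(X,W)$ form a totally bounded subset of $C^0([0,T])\times L^1(0,T)$, by Ascoli's theorem and the bound on the number of switches. The integral $F_2(u,v)$ of $e^{-\lambda t}\ell_2$ is Lipschitz in this pair, uniformly in $v$. Partition the runs of $X$ into finitely many cells on which $(X,W)$ varies little, and pick representatives $u_i$. Then partition the runs of $Y$ by rounding the bounded vector $(F_2(u_i,v))_i$. This shows that $F_2$ is almost finite. The term with $\ell_1$ is symmetric.

(ii) Up to a uniform error $\varepsilon$, $F$ is constant on products of cells. Its extension is then a bilinear form in the two vectors of cell masses. Partitioning the two simplices finely proves the first claim. For the second, apply the finite-dimensional minimax theorem to the closures of the convex images of $\Pi$ and $\Pi'$, and let $\varepsilon\to0$. ∎

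## 4 The retiming of the switches

Given $h>0$, the *readings* of a relay are its values at the times $0,h,2h,\dots$

**Proposition 4.** *Assume $(C_X)$, and fix $T\ge1$, $w\in\{-1,1\}$ and a compact set $K\subset\mathbb R^n$. There are $c,k,d_0>0$ such that, whenever $d:=e^{kT}h\le d_0$, there is a map $R$ on the relay signals starting at $w$ with the following properties.*

*(i) $R[W]$ on $[0,t]$ depends only on the readings of $W$ up to time $t-h$.*

*(ii) Let $(x,w),(\tilde x,w)\in E_X$, with $x,\tilde x\in K$ and $|x-\tilde x|\le ch$. There is a non-anticipating map $u\mapsto\tilde u$, from the runs starting at $(x,w)$ to those starting at $(\tilde x,w)$, such that*

$$
\tilde W=R[W]\ \text{ on }[0,T],\qquad |J_T(u,v)-J_T(\tilde u,v)|\le Cd\ \text{ for every }v.
\tag{3}
$$

*If $(C_X)$ is uniform, then $c,k,d_0$ do not depend on $T$ and $K$.*

Note that $R$ does not depend on $x$, $\tilde x$ or the control.

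*Proof. First step: constants.* By $(C_X)$ and compactness there are $c\in\,]0,M]$ and $r\in\,]0,M\Delta[$ with the following property. For each $p$ within distance $M(T+1)$ of $K$ and each mode $\bar w$ with $0\le D_{\bar w}(p)\le r$, we can fix controls $a^\pm$ such that

$$
\pm\bar wf_1(q,\bar w,a^\pm)\ge c\qquad\text{whenever } |q-p|\le r .
\tag{4}
$$

In the uniform case, the Lipschitz continuity of $f$ gives $c,r$ independent of $T$ and $K$.

Put $\Lambda=2(1+3M/c)\ge8$, choose $d_0\le1$ with $L\Lambda d_0<1$ and $2Md_0<r$, and set

$$
k=(2/d_0+1/\Delta+2)\log\Lambda .
$$

Since $h\le d\le d_0<\Delta$, we can fix a multiple $t_*$ of $h$ in $[d_0/2,d_0]$.

Given $u$, list as *events* $0=s_0\le\dots\le s_{N-1}$ the multiples of $t_*$ and the switching times of $u$ in $[0,T[$. In case of a tie, list both, with the multiple first. Put $s_N=T$ and

$$
\theta_i=\Lambda^ih,\qquad l_i=3(\theta_0+\dots+\theta_{i-1}).
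$$

Since $N\le 2T/d_0+T/\Delta+2$, we have $l_N\le\theta_N\le d$.

*Second step: the new run.* At event $i$ we insert a *block* of length $3\theta_i$, occupying $[s_i+l_i,s_i+l_{i+1}]$. It is followed by a *stretch* on which the old control is copied:

$$
\tilde\alpha(t+l_{i+1})=\alpha(t),\qquad s_i<t<s_{i+1}.
$$

After time $T+l_N$ we use a fixed constant control. A block and its stretch last at most $2d_0$, so during them $\tilde X$ moves by less than $r$.

We choose the blocks inductively, so that $\tilde u$ switches once in each block belonging to a switch of $u$, and at no other time before $T+l_N$, and so that

$$
|\tilde X(s_i+l_i)-X(s_i)|\le c\theta_i .
\tag{5}
$$

Inequality (5) holds for $i=0$. If it holds for $i$, the distance at the end of block $i$ is at most $(c+3M)\theta_i$. As long as the modes agree on the following stretch, Gronwall's inequality gives

$$
|\tilde X(t+l_{i+1})-X(t)|\le2(c+3M)\theta_i=c\theta_{i+1}.
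\tag{6}
$$

It therefore remains to control the switches. Let $D$ be the depth function for the mode at the start of block $i$, and put $p=\tilde X(s_i+l_i)$.

1) The event is a multiple of $t_*$ and $D(p)>r$. We use a fixed constant control. The threshold is not reached during the block or the stretch.

2) The event is a multiple of $t_*$ and $D(p)\le r$. We use $a^+$. By (4) and (5), there is no switch in the block, and at its end $D(\tilde X)-D(X(s_i))\ge2c\theta_i$. By (6), the difference of the depths changes along the stretch by at most $Ld_0c\Lambda\theta_i<c\theta_i$. Since $D(X)\ge0$ there, $\tilde u$ does not switch.

3) The event is a switch. Then $D(X(s_i))=0$, so $0\le D(p)\le c\theta_i<r$. Let $\hat s_i$ be the least multiple of $h$ strictly larger than $s_i$, and put

$$
\theta=\theta_i+\hat s_i-s_i\in\,]\theta_i,2\theta_i].
$$

We use $a^+$ for a time $\zeta\in[0,\theta]$ and $a^-$ for the rest of the block. With the mode frozen, the depth at time $\theta$ from the start of the block is continuous in $\zeta$. By (4) it is negative for $\zeta=0$ and positive for $\zeta=\theta$. We take the least $\zeta$ for which it vanishes.

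The depth then increases, and afterwards decreases strictly through $0$. So $\tilde u$ switches exactly at time

$$
\hat s_i+l_i+\theta_i .
\tag{7}
$$

Its new depth exceeds $r$, so there is no further switch in the block or the stretch. On the stretch both runs are in the new mode. This completes the induction.

*Third step: information.* The run $\tilde u$ on $[0,t]$ involves only $\alpha$ on $[0,t]$ and events $s_i<t$. Hence $u\mapsto\tilde u$ is non-anticipating.

Since $h<\Delta$, the times $\hat s_i$ are those at which a reading of $W$ differs from the preceding one. The index $i$ of a switch is the number of earlier switches plus the number of multiples of $t_*$ in $[0,\hat s_i[$. Thus (7) is determined by the readings up to time $\hat s_i$, and is at least $\hat s_i+h$.

Define $R[W]$ to start at $w$ and to switch at the time (7) for each change of reading. Then (i) holds, as does the first part of (3). The second part follows from (6) and Proposition 2, with $\sigma(t)=t+l_{i+1}$ on $]s_i,s_{i+1}[$. ∎

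## 5 Existence and continuity of the value

In this section and the next we assume relay observation. The *sampled game* has cost $J_T$. In it, a player's run on $[0,(j+1)h]$ may depend only on the opponent's readings up to time $jh$. Any two such strategies have a unique outcome.

**Proposition 5.** *For all beliefs $\mu,\nu$, the sampled game has a value $S_{h,T}(\mu,\nu)$ in mixed strategies.*

*Proof.* Refine the partitions given by Proposition 3(i) so that the cell of a run determines its readings in $[0,T]$. On $[0,T]$, a pure strategy is a finite list of runs, indexed by the opponent's possible sequences of readings. Put two strategies in the same class if their lists lie, entry by entry, in the same cells.

There are finitely many classes. The classes of $\gamma$ and $\xi$ determine all the readings of their outcome, by induction on $j$, and hence the cells of its two runs. So $(\gamma,\xi)\mapsto J_T(\gamma,\xi)$ is almost finite, and Proposition 3(ii) applies. ∎

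**Theorem 6.** *Assume relay observation, $(C_X)$ and $(C_Y)$. Then:*

*(i) $V^-=V^+=:V$ for all beliefs.*

*(ii) On beliefs supported in given bounded sets, $V$ is uniformly continuous with respect to $d$-closeness.*

*(iii) If $(C_X)$ and $(C_Y)$ are uniform, there are $\kappa\in\,]0,1[$ and $C'$ such that $|V(\mu,\nu)-V(\tilde\mu,\tilde\nu)|\le C'd^\kappa$ for all $d$-close pairs. Moreover, $|V-S_{h,T}|\le C'h^\kappa$ for small $h$ and $T=(\kappa/\lambda)\log(1/h)$.*

*Proof.* Fix $T\ge1$ and compact sets containing the supports of the beliefs considered. Apply Proposition 4 to both players, with common constants $c,k,d_0$, and call the resulting maps $R_X,R_Y$. Let $\tilde\mu,\tilde\nu$ be $ch$-close to $\mu,\nu$. We claim that

$$
S_{h,T}(\mu,\nu)-E\le V^-(\tilde\mu,\tilde\nu)\le V^+(\tilde\mu,\tilde\nu)\le S_{h,T}(\mu,\nu)+E,
\tag{8}
$$

where $E=2Ce^{kT}h+\omega_T$.

Let $P$ be $\varepsilon$-optimal for $X$ in the sampled game from $(\mu,\nu)$. Draw $\gamma$ according to $P$. Given its initial state, draw a new one from the coupling of $\mu$ and $\tilde\mu$. Using the retiming to this new state, define

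$$
\tilde\gamma[Z]=\big(\gamma[R_Y[Z]]\big)^{\sim}.
$$

By Proposition 4 this strategy has delay $h$, so its law $\tilde P$ belongs to $\Gamma_d(\tilde\mu)$.

Now take any $Q\in\Xi(\tilde\nu)$. Draw $\xi$ according to $Q$, use the coupling to pass from $\tilde\nu$ to $\nu$, and define

$$
\tilde\xi[W]=\big(\xi[R_X[W]]\big)^{\sim}.
$$

On $[0,(j+1)h]$ this run depends only on the readings of $W$ up to time $jh$. So the law $\tilde Q$ of $\tilde\xi$ is admissible in the sampled game from $(\mu,\nu)$.

Write the outcome of $(\gamma,\tilde\xi)$ as $(u,\tilde v)$, where $v=\xi[R_X[o_u]]$. By (3), on $[0,T]$ we have $o_{\tilde u}=R_X[o_u]$ and $o_{\tilde v}=R_Y[o_v]$. Therefore, on $[0,T]$,

$$
\tilde u=\big(\gamma[o_{\tilde v}]\big)^\sim=\tilde\gamma[o_v],\qquad v=\xi[o_{\tilde u}].
$$

Thus $(\tilde u,v)$ is the outcome of $(\tilde\gamma,\xi)$ on $[0,T]$. Using (3) once for each player gives $J_T(\tilde u,v)\le J_T(u,\tilde v)+2Ce^{kT}h$. Taking expectations,

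$$
J(\tilde P,Q)\le J_T(P,\tilde Q)+E\le S_{h,T}(\mu,\nu)+\varepsilon+E .
$$

Since $\tilde P$ does not depend on $Q$, this proves the last inequality in (8). The first is symmetric.

We can make $E$ arbitrarily small by choosing first $T$ large and then $h$ small. Taking $(\tilde\mu,\tilde\nu)=(\mu,\nu)$ gives (i) and $|V-S_{h,T}|\le E$. Then (8) gives $|V(\tilde\mu,\tilde\nu)-V(\mu,\nu)|\le2E$, which proves (ii).

In the uniform case, put $\kappa=\lambda/(k+\lambda)$ and take $T$ as in (iii). Then $e^{kT}h=e^{-\lambda T}=h^\kappa$, so (8) applies for small $h$, with $E=O(h^\kappa)$. Taking $h=d/c$ proves the Hölder estimate for small $d$. For larger $d$ it follows from the boundedness of $V$. ∎

The strategy $\tilde P$ uses only readings of $Z$. So an opponent who knows the exact switching times gains arbitrarily little over a player who consults the relay on a fine grid.

## 6 Switched DPP and uniqueness

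Let $\mu,\nu$ be beliefs with relay states $w,z$. A *plan* for $X$ is a finitely supported probability $p$ on runs, with initial law $\mu$. Plans $q$ for $Y$ are defined likewise.

Let $\tau(u)\in[0,+\infty]$ be the first switching time of a run $u$. For $u,v$ in the supports of $p,q$, put $\tau=\min\{\tau(u),\tau(v)\}$. If $\tau=t<+\infty$, the updated belief is

$$
\mu^+=
\begin{cases}
\text{the law under $p$ of }(X(t),-w)\text{ given }\{\tau(\cdot)=t\}, &\text{if }\tau(u)=t,\\
\text{the law under $p$ of }(X(t),w)\text{ given }\{\tau(\cdot)>t\}, &\text{if }\tau(u)>t.
\end{cases}
$$

We define $\nu^+$ in the same way. For a bounded function $U$ on pairs of beliefs, set

$$
G_U(p,q)=\sum_{u,v}p(u)q(v)\Big(J_\tau(u,v)+e^{-\lambda\tau}U(\mu^+,\nu^+)\Big),
\qquad
\mathcal TU(\mu,\nu)=\inf_p\sup_qG_U(p,q).
$$

The term containing $U$ is omitted when $\tau=+\infty$.

**Theorem 7.** *Assume relay observation, $(C_X)$ and $(C_Y)$. Then*

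$$
V(\mu,\nu)=\inf_p\sup_qG_V(p,q)=\sup_q\inf_pG_V(p,q).
\tag{9}
$$

*Moreover, $V$ is the unique bounded solution of $U=\mathcal TU$, and $\mathcal T^jU\to V$ uniformly for every bounded $U$.*

*Proof. First step: the DPP.* We show that $V\le\sup_q\inf_pG_V$. The symmetric argument gives $V\ge\inf_p\sup_qG_V$, and (9) follows.

Take $Q\in\Xi_d(\nu)$, with delay $\delta$. Let $q$ be the law of $\xi[w]$, the response to the constant signal $w$. Fix a plan $p$. Take $\varepsilon>0$ smaller than $\delta$, than $\Delta$, and than all gaps between distinct finite first switching times of runs in the supports of $p$ and $q$.

An *opening* $e$ specifies a finite value $t$ of $\tau$ and which relays switch at $t$. Finitely many openings have positive probability. Each is the product of an event for $u$ and an event for $\xi$.

Let $X$ draw $u$ from $p$ and follow it until $\varepsilon$ after the first switch of either relay. Because of the delay, $Y$ follows $\xi[w]$ until then. By the choice of $\varepsilon$, the opening determines both relay signals on $[0,t+\varepsilon]$. Given $e$, the draws $u$ and $\xi$ are independent. The conditional laws $\mu_e,\nu_e$ of the states at time $t+\varepsilon$ are $M\varepsilon$-close to $\mu^+,\nu^+$.

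Given $e$, the continuations of the strategies $\xi$ after time $t+\varepsilon$ form some $Q_e\in\Xi_d(\nu_e)$. Choose $P_e\in\Gamma(\mu_e)$ with

$$
J(P_e,Q_e)\le V(\mu_e,\nu_e)+\varepsilon .
$$

For each opening compatible with $u$, let $X$ draw in advance a strategy from $P_e$, conditioned to start at the state of $u$ at time $t+\varepsilon$. He passes to it at that time if $e$ has occurred. If no opening occurs, he continues with $u$.

This defines an element of $\Gamma(\mu)$. Given $e$, its continuation has law $P_e$ and is independent of $\xi$. Hence

$$
\inf_{P\in\Gamma(\mu)}J(P,Q)\le\mathbb E\Big[J_{\tau+\varepsilon}(u,\xi[w])+e^{-\lambda(\tau+\varepsilon)}V(\mu_e,\nu_e)\Big]+\varepsilon .
$$

By Theorem 6(ii), the right-hand side tends to $G_V(p,q)$ as $\varepsilon\to0$. We now take the infimum over $p$ and the supremum over $Q$.

*Second step: contraction.* For bounded $U_1,U_2$,

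$$
|\mathcal TU_1-\mathcal TU_2|(\mu,\nu)\le\sup e^{-\lambda\tau}|U_1-U_2|(\mu^+,\nu^+),
\tag{10}
$$

where the supremum is over the transitions $(\tau,\mu^+,\nu^+)$ that plans can produce, and is $0$ if there are none.

Let $D(\mu)$ be the least depth on the support of $\mu$. If $X$ switches in a transition, then $\tau\ge D(\mu)/M$ and $D(\mu^+)\ge M\Delta$. Otherwise $D(\mu^+)\ge D(\mu)-M\tau$. The same holds for $Y$.

In three consecutive transitions some player switches twice, so their total duration is at least $\Delta$. Iterating (10) gives

$$
\|\mathcal T^3U_1-\mathcal T^3U_2\|_\infty\le e^{-\lambda\Delta}\|U_1-U_2\|_\infty .
$$

Since $\mathcal TV=V$ and $\mathcal T$ is nonexpansive, the remaining claims follow. ∎

## 7 On general outputs without controllability

Now $\varphi$ and $\psi$ are arbitrary, and only the Main Assumptions are in force. In the *stage game* of step $\delta$, the cost is $J$, and a player's run on $[0,(j+1)\delta]$ may depend on the opponent's whole output on $[0,j\delta]$. Strategies with delay $\delta$ are stage strategies, and stage strategies are non-anticipating. There may be infinitely many signals, so the proof of Proposition 5 does not apply.

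**Proposition 8.** *For all beliefs $\mu,\nu$, the stage game has a value $V_\delta(\mu,\nu)$ in mixed strategies.*

*Proof.* Since $\omega_T\to0$, it suffices to treat the cost $J_T$ with $T=N\delta$.

*First step: a recursion.* A *history* of length $j$ is a run restricted to $[0,j\delta]$, starting in the support of the initial belief. Its *signal* is its output on that interval. A *posterior* of length $j$ is a finitely supported probability on histories of length $j$ that share one signal. Thus $\mu$ and $\nu$ are posteriors of length $0$.

A *splitting* of a posterior $\mu_j$ is a finitely supported probability on posteriors of length $j+1$ whose barycenter, restricted to $[0,j\delta]$, is $\mu_j$. The splittings form a nonempty convex set $\Pi(\mu_j)$. Using bilinear extensions, put $U_N=J_T$ and

$$
U_j(\mu_j,\nu_j)=\inf_{\pi\in\Pi(\mu_j)}\sup_{\pi'\in\Pi(\nu_j)}U_{j+1}(\pi,\pi').
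\tag{11}
$$

By Proposition 3, $U_N$ is almost finite. Suppose that $U_{j+1}$ is. Then so is its extension to splittings, and the infimum and supremum in (11) commute. Take finite partitions of the splittings with oscillation at most $\varepsilon$. Up to $\varepsilon$, the number $U_j(\mu_j,\nu_j)$ is determined by which cells $\Pi(\mu_j)$ and $\Pi(\nu_j)$ meet. Hence $U_j$ is almost finite too.

Fix $\varepsilon>0$. For every $\mu_j$, choose a finite set $\Pi_0(\mu_j)\subset\Pi(\mu_j)$ that meets the same cells. Then

$$
\min_{\pi\in\Pi_0(\mu_j)}U_{j+1}(\pi,\pi')\le U_j(\mu_j,\nu_j)+\varepsilon
\qquad\text{for all }\nu_j\text{ and }\pi'\in\Pi(\nu_j).
\tag{12}
$$

Starting from $\mu$, these splittings generate finitely many posteriors. The histories in their supports form a finite tree $\mathcal F$.

*Second step: replies within $\mathcal F$.* Let $Q$ be a mixed stage strategy of $Y$. We construct a reply with histories in $\mathcal F$ and cost at most $U_0(\mu,\nu)+N\varepsilon$.

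At time $j\delta$, let $Q_j$ be $Q$ conditioned on those pure strategies that answer the observed signal of $X$ with the observed signal of $Y$. Let $\nu_j$ be the resulting law of the history of $Y$. The law under $Q_j$ of the next history of $Y$, sorted according to its signal, is a splitting $\pi'_j$ of $\nu_j$. Player $X$ can compute both from the two signals.

Player $X$ also keeps a posterior $\mu_j$, with $\mu_0=\mu$. He chooses a minimizer $\pi_j$ in (12) for $\pi'_j$. He then draws $\mu_{j+1}$ and his next history $u$ from the joint law $\pi_j(\mu_{j+1})\mu_{j+1}(u)$, conditioned on $u$ extending his current history.

By induction on $j$, conditionally on $\mu_0,\dots,\mu_j$ and on the two signals, the history of $X$ and the pure strategy of $Y$ are independent, with laws $\mu_j$ and $Q_j$. Indeed, at the next stage the additional conditioning is the product of an event for the draw of $X$ and an event for the strategy of $Y$.

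Thus $(\mu_{j+1},\nu_{j+1})$ has conditional law $\pi_j\otimes\pi'_j$, and (12) gives

$$
\mathbb EJ_T=\mathbb EU_N(\mu_N,\nu_N)\le U_0(\mu,\nu)+N\varepsilon .
$$

Only finitely many situations occur against $Q$, so all draws can be made in advance. In any other situation, $X$ takes a fixed continuation in $\mathcal F$. The reply is therefore a mixed stage strategy.

*Third step: one reply for all $Q$.* A *behavior strategy* $b$ assigns, to each history in $\mathcal F$ of length $j<N$ and each signal of $Y$ of length $j$, a probability on the successors of that history in $\mathcal F$. The initial state has law $\mu$. Behavior strategies form a product of simplices, which is compact. Against a fixed $Q$, only finitely many signals of $Y$ can occur, because $\mathcal F$ is finite. Hence $J_T(\cdot,Q)$ is continuous.

Player $X$ has perfect recall. By Kuhn's construction [8], any finite mixture of pure or behavior strategies in $\mathcal F$ therefore yields the same laws of outcomes as the behavior strategy given by its conditional probabilities.

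We apply Ky Fan's theorem [7] in the following form. Suppose that $F(b,Q)$ is continuous in $b$ on a compact Hausdorff space and affine in $Q$ on a convex set, and that the functions $F(b,\cdot)$ form a convex set. Then $\min_b\sup_QF=\sup_Q\min_bF$. Together with the second step, this gives $b$ such that

$$
\sup_QJ_T(b,Q)\le U_0(\mu,\nu)+N\varepsilon .
$$

Round all the probability vectors of $b$ to probability vectors with entries in $I^{-1}\mathbb Z$. For a large integer $I$, every cost changes by at most $\varepsilon$, since $\mathcal F$ is finite. The rounded strategy is implemented by drawing the initial state and $N$ independent uniform elements of $\{1,\dots,I\}$. It is thus a finitely supported mixed strategy.

So $X$ guarantees $U_0(\mu,\nu)$ up to an arbitrarily small error. Since the operations in (11) commute, the same argument applies to $Y$. ∎

**Theorem 9.** *Let the outputs be arbitrary, and let $\nu$ be any belief on $Y$.*

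*(i) Let $\mathbf x(t)=(X(t),W(t))$ be the states of any run of $X$. Then*

$$
V^+(\mathbf x(s),\nu)\le V^-(\mathbf x(t),\nu)+C(t-s)\qquad\text{for }0\le s<t,
\tag{13}
$$

*and, for every $S>0$,*

$$
\sum_{0\le t\le S}(V^+-V^-)(\mathbf x(t),\nu)\le 2M/\lambda+CS .
\tag{14}
$$

*In particular, the game from $(\mathbf x(t),\nu)$ has a value for all but countably many $t$.*

*(ii) If $f(x,w,a)=0$ for some $a\in A$, the game from $((x,w),\nu)$ has a value.*

*(iii) If $\varphi(x,w)=w$ and $(C_X)$ holds, the game from $((x,w),\nu)$ has a value for every $(x,w)\in E_X$.*

*The symmetric statements hold for $Y$.*

*Proof.* (i) Fix $0<\delta\le1$. For a run $u$ starting at $\mathbf x(s+\delta)$, let $Hu$ start at $\mathbf x(s)$, follow the given run for a time $\delta$, and then follow $u$. Its output is a fixed initial piece followed by $o_u$. We denote this output by $Ho_u$.

If $\gamma$ and $\xi$ are non-anticipating, both

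$$
H\gamma:o\mapsto H(\gamma[o])\qquad\text{and}\qquad \xi H:o\mapsto\xi[Ho]
$$

have delay $\delta$. If $(u,v)$ is the outcome of $(\gamma,\xi H)$, then $(Hu,v)$ is the outcome of $(H\gamma,\xi)$. By Proposition 2, with $\sigma(t)=t+\delta$,

$$
|J(HP,Q)-J(P,QH)|\le C\delta .
\tag{15}
$$

Take $P$ nearly optimal in the stage game from $(\mathbf x(s+\delta),\nu)$. Every $QH$ is a stage strategy, so (15) gives

$$
V^+(\mathbf x(s),\nu)\le V_\delta(\mathbf x(s+\delta),\nu)+C\delta .
$$

Next take $Q$ nearly optimal in the same stage game, and use (15) with $s+\delta$ in place of $s$. Every $HP$ is a stage strategy, so the delayed strategy $QH$ shows that

$$
V^-(\mathbf x(s+2\delta),\nu)\ge V_\delta(\mathbf x(s+\delta),\nu)-C\delta .
$$

This proves (13) for $t-s\le2$. The general case follows by subdividing and using $V^-\le V^+$.

For $0\le t_1<\dots<t_N\le S$, write $V_i^\pm=V^\pm(\mathbf x(t_i),\nu)$. By (13),

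$$
\sum_i(V_i^+-V_i^-)=V_N^+-V_1^-+\sum_{i<N}(V_i^+-V_{i+1}^-)\le2M/\lambda+CS ,
$$

which proves (14).

(ii) Apply (13) to the constant run and let $t\downarrow s$.

(iii) By $(C_X)$ there is a run from $(x,w)$ that does not switch in some initial interval. Take $T,h,R$ as in Proposition 4, with $K$ a closed ball around $x$. For small $t$, that proposition retimes runs starting at $\mathbf x(0)$ into runs starting at $\mathbf x(t)$.

Let $\xi$ have positive delay, and let $\gamma$ be non-anticipating and start at $\mathbf x(0)$. If $(u,v)$ is the outcome of $(\gamma,\xi\circ R)$, then on $[0,T]$ the pair $(\tilde u,v)$ is the outcome of $o\mapsto(\gamma[o])^\sim$ against $\xi$. By (3),

$$
V^-(\mathbf x(t),\nu)\le V^-(\mathbf x(0),\nu)+Ce^{kT}h+\omega_T .
$$

Combine this with (13) for $s=0$. Then let $t\to0$, $h\to0$ and $T\to+\infty$, in this order. ∎

**Remark 10.** Under relay observation one controllable player suffices, by (iii). If neither is controllable, the value may fail to exist. Take $n=m=2$, $A=B=[0,1]$, $\chi(s)=\min\{1,(1-s)^+\}$, and

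$$
f=(a\chi(x_2),1),\qquad g=(b\chi(y_2),1),\qquad \ell=(1-wz)/2 .
$$

Start from $x=(\rho_1,0)$, $y=(\eta_1,0)$, $w=z=-1$. Each player can switch at most once, at any chosen time in $[0,1[$.

Given $Q\in\Xi_d$, only finitely many switching times occur against a constant $W$, and all are smaller than $1$. Player $X$ waits, and switches a small time $\varepsilon$ after $Y$ does. The cost is at most $\varepsilon$, so $V^-=0$.

Given $P\in\Gamma_d$ with delay $\delta$, choose $\bar t\in\,]0,1[$ larger than $1-\delta$ and than all the finite switching times of $P$ against a constant $Z$. Player $Y$ switches at time $(1+\bar t)/2$ if $W(\bar t)=-1$, and never otherwise. Then $X$ cannot react before time $1$, and $W\ne Z$ on $]1,+\infty[$. Hence $V^+\ge e^{-\lambda}/\lambda$.

Both replies have positive delay, so the gap remains when both players must use delayed strategies.

## 8 Conclusions

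The hypotheses under which the fully observed thermostatic game has a value also give a value, in mixed strategies, when only the relays are observed. This value is continuous and is approximated by games with finitely many signals. It is characterized by a fixed point equation on beliefs, which takes the place of the coupled Isaacs problems of [2]. Without controllability, and for arbitrary outputs, the gaps between upper and lower values are summable along each bounded time interval of a trajectory of either player.

Our proofs shift one player's time against the other's, and so they rely on the decoupling of both the dynamics and the running cost. They do not cover a cost that couples the controls, or a relay driven by the relative position of the players.
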